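# One-Cold Gamma Channel: The Asymptotic Price of Making Information Infinitely Divisible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss incurred when a message is converted into an infinitely divisible channel by fixed-length simulation with common randomness, and then converted back by channel coding. We introduce the one-cold gamma channel, which can be simulated exactly with $\mathsf N$ messages, and whose optimal error probability for $\mathsf M$ messages is $(\mathsf M-1)/(\mathsf M+\mathsf N-1)$. No infinitely divisible channel does better in the limit where $\mathsf M\to\infty$ and the simulation error $\delta\to0$. In this limit, the least loss at decoding error $\epsilon$ is $\ln((1-\epsilon)/\epsilon)$ nats, and Li's perfect one-cold Poisson channel (OCPC) is not optimal. The gamma channel is tuned to $\mathsf N$. If one time-homogeneous channel must serve all durations, the perfect OCPC is canonical. Every nontrivial continuous-time memoryless channel either has exactly its optimal coding and simulation errors after rescaling time, or loses at least a constant times $\ln(1/\delta)$ nats at long durations, for fixed $\epsilon$ and small $\delta$.

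## I. Introduction

What is the best infinitely divisible currency of information? Discrete random variables cannot be split into arbitrarily many equal parts [2], but continuous-time channels can. Li [1] proposed the *perfect one-cold Poisson channel* (OCPC) as a divisible substitute for bits. It has infinitely many bands, each emitting a unit-rate Poisson process, and the input $x(t)\in\mathbb N$ silences one band at each time. At duration $T$, its optimal error probability for $\mathsf M$ messages is [1, Theorem 7]
$$\epsilon_{\mathrm P}(T,\mathsf M):=1-e^T\mathsf M^{-1}\big(1-(1-e^{-T})^{\mathsf M}\big),$$
and it can be simulated with $\mathsf N$ messages within total variation distance $(1-e^{-T})^{\mathsf N}$ [1, Theorem 12].

A currency can be judged by what is lost in buying it and selling it back. If we buy a channel with $\mathsf N$ messages at simulation error $\delta$, and sell it for $\mathsf M$ messages at decoding error $\epsilon$, we lose $\ln(\mathsf N/\mathsf M)$ nats. For large $T$, the schemes in [1] lose
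$$\ln\ln(1/\delta)-\ln u_\epsilon,\qquad\text{where }(1-e^{-u_\epsilon})/u_\epsilon=1-\epsilon.\tag{1}$$
A noiseless channel loses nothing, but it is not infinitely divisible. We ask how much of (1) is forced by divisibility.

For a discrete memoryless channel with positive dispersion and small fixed errors, the loss grows like the square root of the blocklength [3]–[5]. See [6], [7] for recent refinements and for conversion between noisy channels. For arbitrary channels, coding and simulation have each been compared with their non-signalling relaxations [8], [9], and variable-length simulation is understood within a constant [10], [11]. These works do not optimize over divisible channels. We know of no earlier lower bound on the loss due to divisibility, and no divisible channel that improves on (1).

In this paper, we replace the Poisson processes in the OCPC by gamma processes. Channels that scale a gamma variable were studied in [12], and our simulation scheme is an exponential race as in [13]. Our converse draws on the idea that products of many weak experiments have Gaussian and Poisson parts [14], though the number of hypotheses here is unbounded. Our results are as follows.

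- The *one-cold gamma channel* with unit duration and attenuation $1/\mathsf N$ can be simulated exactly with $\mathsf N$ messages, and has optimal error probability $(\mathsf M-1)/(\mathsf M+\mathsf N-1)$ (Theorem 3). This removes the $\ln\ln(1/\delta)$ term in (1).
- As $\mathsf M\to\infty$ and $\delta\to0$, the least error probability among all infinitely divisible channels that can be simulated with $\mathsf N$ messages within $\delta$ is $\mathsf M/(\mathsf M+\mathsf N)+o(1)$ (Corollary 6). In particular, if a long string of bits is converted exactly into a divisible channel, a string of the same length can be sent with success probability at most $1/2+o(1)$.
- Fix $\epsilon$. If the loss of a nontrivial time-homogeneous memoryless channel at long durations is $o(\ln(1/\delta))$ as $\delta\to0$, then after rescaling time it has exactly the optimal coding and simulation errors of the perfect OCPC, at every duration and message size (Theorem 12).
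- The simulation bound $(1-e^{-T})^{\mathsf N}$ in [1] is exactly optimal (Corollary 13).

### Notations

Write $[n]:=\{1,\ldots,n\}$ and $u_+:=\max\{u,0\}$. A channel $W$ is a family of distributions $W(\cdot|x)$ indexed by an arbitrary set. Channels are identified up to relabelling, and $\otimes$ denotes independent parallel use. Let $\operatorname{diam}W:=\sup_{x,x'}d_{\mathrm{TV}}(W(\cdot|x),W(\cdot|x'))$.

Let $\epsilon^*(W,\mathsf M)$ be the infimum of the average error probability over codes with $\mathsf M$ codewords. Let $\epsilon^*_{\mathrm{sim}}(W,\mathsf N)$ be the infimum of the worst-input total variation error over simulation schemes with a message in $[\mathsf N]$ and unlimited common randomness. Given the common randomness, a simulator has at most $\mathsf N$ possible outputs. Hence, if a finitely-valued random variable $X$ determines the input and $Y$ is the output, then for every measurable set $\mathcal E$,
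$$\mathbb P((X,Y)\in\mathcal E)\le\epsilon^*_{\mathrm{sim}}(W,\mathsf N)+\sup_{y^1,\ldots,y^{\mathsf N}}\mathbb P\big(\exists j:(X,y^j)\in\mathcal E\big).\tag{2}$$
In particular, $1-\epsilon^*(W,\mathsf M)\le\epsilon^*_{\mathrm{sim}}(W,\mathsf N)+\mathsf N/\mathsf M$.

We use Harris's inequality [15]: increasing events $A_j$ of independent real random variables satisfy $\mathbb P(\bigcap_jA_j)\ge\prod_j\mathbb P(A_j)$.

## II. The One-Cold Gamma Channel

We first specify the channels that compete.

**Definition 1.** A channel is *infinitely divisible* if, for every $\eta>0$, it equals a product $W_1\otimes\cdots\otimes W_n$ with $\operatorname{diam}W_i\le\eta$ for all $i$. A *continuous-time memoryless channel* is a family $(W^T)_{T>0}$ with $W^{T+T'}=W^T\otimes W^{T'}$ and $\operatorname{diam}W^T\to0$ as $T\to0$. It is *nontrivial* if $\operatorname{diam}W^1>0$.

The factors $W_i$ need not be identical. The perfect OCPC is a continuous-time memoryless channel, and so is the following.

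**Definition 2.** The *one-cold gamma channel* with attenuation $\alpha\in(0,1]$ and duration $T$ takes a measurable input $x:[0,T)\to\mathbb N$, and outputs
$$Y_i(t)=\int_0^t\alpha^{\mathbf 1\{x(\tau)=i\}}\,\mathrm dG_i(\tau),\qquad i\in\mathbb N,\ t\in[0,T].$$
Here the $G_i$ are independent gamma processes, i.e., Lévy processes with $G_i(1)\sim\mathrm{Exp}(1)$.

**Theorem 3.** *The one-cold gamma channel $W$ with $\alpha=1/\mathsf N$ and $T=1$ is infinitely divisible and can be simulated exactly with $\mathsf N$ messages. For every $\mathsf M$,*
$$\epsilon^*(W,\mathsf M)=\frac{\mathsf M-1}{\mathsf M+\mathsf N-1}.$$

*Proof.* Regard $Y$ as a random measure on $\mathbb N\times[0,T)$, and let $Y[x]$ be its mass on the graph of $x$. Let $Q$ be the law of $Y$ when $\alpha=1$. The total mass of a gamma random measure is independent of its normalization [16]. Hence, under $Q$, the variable $Y[x]\sim\mathrm{Gamma}(T,1)$, the normalized restriction of $Y$ to the graph, and the restriction off the graph are independent. The channel only multiplies the first of these by $\alpha$, so
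$$\frac{\mathrm dW(\cdot|x)}{\mathrm dQ}=\alpha^{-T}\exp\big(-(\alpha^{-1}-1)Y[x]\big).\tag{3}$$
This is at most $\alpha^{-T}$, so the diameter is at most $2(1-\alpha^T)$. Splitting the time interval proves infinite divisibility.

Now take $\alpha=1/\mathsf N$ and $T=1$. Let the common randomness be $Y^1,\ldots,Y^{\mathsf N}\sim Q$ i.i.d., and let the encoder send the index $j$ minimizing $Y^j[x]$. These values are i.i.d. $\mathrm{Exp}(1)$. The selected sample therefore has density $\mathsf Ne^{-(\mathsf N-1)Y[x]}$ with respect to $Q$, which is (3).

For codewords $x_1,\ldots,x_{\mathsf M}$, maximum likelihood decoding succeeds with probability
$$\frac{\mathsf N}{\mathsf M}\,\mathbb E_Q\Big[\exp\big(-(\mathsf N-1)\min_kY[x_k]\big)\Big].$$
The masses of the cells of the Venn diagram of the graphs are independent, and each $Y[x_k]$ is a sum of some of them. By Harris's inequality, $Q(\min_kY[x_k]>t)\ge e^{-\mathsf Mt}$, with equality for the code $x_k(t)\equiv k$. The optimal success probability is thus $(\mathsf N/\mathsf M)\cdot\mathsf M/(\mathsf M+\mathsf N-1)$. ∎

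*Remark 4.* The perfect OCPC accepts or rejects each candidate output, so the simulator can run out of candidates. The gamma channel ranks them, so a best candidate always exists. For $\epsilon=\delta=10^{-3}$ and large $\mathsf M$, (1) corresponds to $\mathsf N\approx3449\,\mathsf M$. The gamma channel needs only $\mathsf N=999\,\mathsf M$, with $\delta=0$.

## III. Optimal Conversion Among Infinitely Divisible Channels

Let $\epsilon_{\mathrm{div}}(\mathsf M,\mathsf N,\delta)$ be the infimum of $\epsilon^*(W,\mathsf M)$ over all infinitely divisible $W$ with $\epsilon^*_{\mathrm{sim}}(W,\mathsf N)\le\delta$. The channel and its alphabets may depend on $\mathsf M$, $\mathsf N$ and $\delta$.

**Theorem 5.** *For every $a_0>0$, there is $\delta_0>0$ such that the following holds. If $0\le\delta\le\delta_0$ is fixed, $\mathsf M\to\infty$ and $\mathsf N/\mathsf M\to a\in[a_0,\infty)$, then*
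$$\frac{1-\delta\ln(e/\delta)}{1+a}-o(1)\le\epsilon_{\mathrm{div}}(\mathsf M,\mathsf N,\delta)\le\frac1{1+a}+o(1),$$
*where $\delta\ln(e/\delta):=0$ for $\delta=0$.*

**Corollary 6.** *As $\mathsf M\to\infty$ and $\delta\to0$, uniformly in $\mathsf N$,*
$$\epsilon_{\mathrm{div}}(\mathsf M,\mathsf N,\delta)=\frac{\mathsf M}{\mathsf M+\mathsf N}+o(1).$$

The proof shows that any competitive channel has a factor resembling a perfect OCPC of duration $\ln(1/p)$. We need two forms of resemblance. The first makes simulation hard, and the second makes decoding hard.

**Definition 7.** A *$(p,\xi)$-sieve* for a channel $U$ consists of a finitely-valued random variable $X$ determining the input, and a relation $\sim$ between values of $X$ and outputs. We require that the output $Y$ satisfies $\mathbb P(X\sim Y)\ge1-\xi$, and that
$$\mathbb P(\exists j\in[r]:X\sim y^j)\le1-(1-p)^r+\xi\quad\text{for all }r\text{ and }y^1,\ldots,y^r.$$
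Inputs $x_1,\ldots,x_m$ of $U$ are *$(p,\xi)$-cold* if there are a distribution $Q$ and sets $S_k$ of outputs such that, for all $k$, all measurable $F$ and all $A\subseteq[m]$,
$$U(F|x_k)\le\frac{Q(F\cap S_k)}p+\xi,\qquad Q\Big(\bigcup_{k\in A}S_k\Big)\le1-(1-p)^{|A|}+\xi.$$

The following lemma is proved in Section IV.

**Lemma 8.** *For every $s\in(0,1)$, there is $\delta_0(s)>0$ such that the following holds. Consider a sequence of channels $W=W_1\otimes\cdots\otimes W_n$ and codes with $m\to\infty$ codewords, where every codeword is decoded correctly with probability at least $s$. Assume $\operatorname{diam}W_i\le(\ln m)^{-3}$ for all $i$, and $\epsilon^*_{\mathrm{sim}}(W,\mathsf N)\le\delta_0(s)$ with $\mathsf N=O(m)$.*

*Then for every fixed $\tau>0$, there is $B\subseteq[n]$ with $|B|/n=(\tau+o(1))/\ln m$ such that $U:=\bigotimes_{i\in B}W_i$ has an $(e^{-\tau},o(1))$-sieve. Moreover, the restrictions to $B$ of all but $o(m)$ codewords are $(e^{-\tau},o(1))$-cold.*

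Such a factor relates both tasks to list decoding over the rest of the channel.

**Lemma 9.** *Consider a code $(x_k',x_k'')_{k\in[m]}$ for $U\otimes V$ with average error probability $\epsilon$. Let $K$ be uniform on $[m]$. Let $\Pi_L$ be the largest probability that $K$ lies in a list of size at most $L$ computed from the output of $V$ on input $x_K''$. If the $x_k'$ are $(p,\xi)$-cold, then*
$$1-\epsilon\le\sum_{L\ge1}p(1-p)^{L-1}\Pi_L+2\xi/p.\tag{4}$$
*If $U$ has a $(p,\xi)$-sieve, then*
$$\Pi_L\le1-(1-p)^{\mathsf NL/m}+\epsilon^*_{\mathrm{sim}}(U\otimes V,\mathsf N)+2\xi.\tag{5}$$

*Proof.* Let $f_k$ be the density of $V(\cdot|x_k'')$ with respect to a common measure $\nu$. Let $f_{(1)}(z)\ge f_{(2)}(z)\ge\cdots$ be the sorted values, so that $m\Pi_L=\int\sum_{l\le L}f_{(l)}\,\mathrm d\nu$. Write $D_k^z$ for the section of the $k$-th decoding set at the output $z$ of $V$. Then
$$m(1-\epsilon)\le m\xi+\frac1p\int\sum_kf_k(z)\,Q(D_k^z\cap S_k)\,\mathrm d\nu(z).$$
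The sections are disjoint, so any $L$ of the numbers $Q(D_k^z\cap S_k)$ sum to at most $1-(1-p)^L+\xi$. By summation by parts, the integrand is at most $\sum_lp(1-p)^{l-1}f_{(l)}+\xi f_{(1)}$. Integrating and summing by parts again gives (4).

For (5), use the sieve variable $X$ on $U$ and an independent $K$ on $V$. The event that $X\sim Y$ and $K$ is in the list has probability at least $\Pi_L-\xi$. Given outputs $(y^j,z^j)_{j\in[\mathsf N]}$, let $n_k$ count the indices $j$ for which the list of $z^j$ contains $k$. Then $\sum_kn_k\le\mathsf NL$. The event holds for some $j$ with probability at most
$$\frac1m\sum_k\big(1-(1-p)^{n_k}\big)+\xi\le1-(1-p)^{\mathsf NL/m}+\xi,$$
by concavity. Now apply (2). ∎

We now prove Theorem 5 and Corollary 6.

*Proof.* The upper bounds follow from Theorem 3. For the lower bound, let $s=(a_0/(1+a_0))^2$, $\delta_0=\delta_0(s)$ and $c_\delta=1-\delta\ln(e/\delta)$. Take channels and codes approaching the lower limit of $\epsilon_{\mathrm{div}}$. Call a codeword *good* if it is decoded correctly with probability at least $s$. Pass to a subsequence along which the fraction of good codewords tends to some $\mu$.

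Suppose $\mu>0$, and let $a'=a/\mu$. Apply Lemma 8 to the good codewords with $p=e^{-\tau}$, and then (4), (5) and $\Pi_L\le1$. The average error probability of the good codewords has lower limit at least
$$\sum_{L\ge1}p(1-p)^{L-1}\big((1-p)^{a'L}-\delta\big)_+.$$
This holds for every $p\in(0,1)$. As $p\to0$, these Riemann sums tend to
$$\int_0^1(u^{a'}-\delta)_+\,\mathrm du=\frac{1-\delta-a'\delta(1-\delta^{1/a'})}{1+a'}\ge\frac{c_\delta}{1+a'}.$$
Hence, also when $\mu=0$, the limiting error probability of the whole code is at least
$$c_\delta\frac{\mu^2}{\mu+a}+(1-\mu)(1-s).$$
The derivative in $\mu\in[0,1]$ is at most $s-a^2/(1+a)^2\le0$, so the minimum is $c_\delta/(1+a)$. This proves the theorem.

For the corollary, it suffices to consider sequences with $\mathsf N/\mathsf M\to a\in[0,\infty]$. The case $0<a<\infty$ follows from the theorem, since $\epsilon_{\mathrm{div}}$ is non-increasing in $\delta$. The case $a=\infty$ follows from Theorem 3, and the case $a=0$ from (2). ∎

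*Remark 10.* Our $\delta_0$ is extremely small, and we do not determine the exact limit for fixed $\delta>0$.

The limit $\mathsf M\to\infty$ is needed, since the error $1/3$ of the gamma channel at $\mathsf M=\mathsf N=2$ can be beaten. The $(2,0)$-OCPC of [1] reveals a binary input at the points of a unit-rate Poisson process. At $T=0.6$, its error probability is $e^{-T}/2<0.28$. It can be simulated exactly with one bit, as follows. Let $\pi_j=e^{-T}T^j/j!$. With probability $\pi_1$, share one uniform time and send the input at that time. With probability $2^j\pi_j$ for $j\ge2$, share $j$ uniform times and $j$ fair guesses, and signal whether to output them, doing so exactly when all guesses are correct. Otherwise output no points. The listed probabilities sum to $e^T-(1+T)e^{-T}<1$.

## IV. Extracting a One-Cold Factor

Both properties in Definition 7 will come from the following inequality, applied once to random outputs and once to random inputs.

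**Lemma 11.** *Let $\omega_1,\ldots,\omega_n$ be independent. For $j\in[r]$, let $E_{j,i}$ be an event of probability $q_{j,i}$ determined by $\omega_i$. Then*
$$\mathbb P\Big(\bigcup_j\bigcap_iE_{j,i}^c\Big)\le1-\prod_j\big(1-e^{-\sum_iq_{j,i}}\big)+r\sum_{j,i}q_{j,i}^2.$$

*Proof.* For nonempty $A\subseteq[r]$, let $n_A$ count the indices $i$ with $\{j:E_{j,i}\text{ occurs}\}=A$. Following Le Cam [17], couple the indicator of $\bigcup_jE_{j,i}$ with a Poisson variable of the same mean, and mark its points independently by subsets. This couples $(n_A)_A$ with independent Poisson variables of the same means, with failure probability at most $\sum_i\mathbb P(\bigcup_jE_{j,i})^2\le r\sum_{j,i}q_{j,i}^2$. Apply Harris's inequality to the increasing events $\{\sum_{A\ni j}n_A\ge1\}$. ∎

We now prove Lemma 8. The idea is that a simulator must also handle inputs spliced together from different codewords. The information density of such an input is rarely far above $\ln m$, whereas decoding requires it to come close to $\ln m$. This forces its variance to be much smaller than its mean.

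*Proof.* Let $\ell=\ln m$, assumed large. Denote the codewords by $(x_{k,i})_{i\in[n]}$ and their disjoint decoding sets by $D_k$. Write $P_{k,i}=W_i(\cdot|x_{k,i})$.

*Step 1: choosing the codewords to splice.* Let $\rho^0_{k,i}\le m$ be the density of $P_{k,i}$ with respect to $m^{-1}\sum_{k'}P_{k',i}$. Let $R_k$ be the smallest of $\ell^{1/4},2\ell^{1/4},4\ell^{1/4},\ldots$ satisfying
$$\sum_iP_{k,i}(\ln\rho^0_{k,i}>R_k)\le s/4.$$
Then $R_k\le2\ell$, so $R_k$ takes $O(\ln\ell)$ values. The values taken by fewer than $m/\ell$ codewords account for $o(m)$ codewords in total. Let $R$ be the largest of the other values, and define
$$G=\{k:R_k=R\},\qquad w_k=(1-\ell^{-2})\frac{\mathbf 1\{k\in G\}}{|G|}+\frac{\ell^{-2}}m.$$
Let $Q_i=\sum_kw_kP_{k,i}$ and $\rho_{k,i}=\mathrm dP_{k,i}/\mathrm dQ_i$, with versions satisfying $\sum_kw_k\rho_{k,i}=1$ everywhere. Since $\ell^{-2}\le mw_k\le\ell$, we have $|\ln\rho_{k,i}-\ln\rho^0_{k,i}|\le2\ln\ell$ almost surely under $P_{k,i}$.

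Define
$$\psi(\rho)=\min\{\ln\rho,2R\},\qquad\varphi(\rho)=\rho\psi(\rho)-\rho+1,\qquad\chi(\rho)=\rho\psi(\rho)^2,$$
with $\varphi(0)=1$ and $\chi(0)=0$. Elementary estimates give, for all $\rho\ge0$,
$$0\le\varphi(\rho)\le2R|\rho-1|,\qquad\chi(\rho)\le8R^2|\rho-1|,\tag{6}$$
$$\big|\varphi(\rho)-\mathbf 1\{\rho<\tfrac12\}\big|\le4\chi(\rho),\qquad\big(\sqrt\rho-\mathbf 1\{\rho\ge\tfrac12\}\big)^2\le4\chi(\rho).\tag{7}$$
Let $J_{k,i}=\psi(\rho_{k,i}(Y_i))$ for independent $Y_i\sim P_{k,i}$. Its first two moments are $\int\varphi(\rho_{k,i})\,\mathrm dQ_i$ and $\int\chi(\rho_{k,i})\,\mathrm dQ_i$. Since $\int|\rho_{k,i}-1|\,\mathrm dQ_i\le2\ell^{-3}$, (6) gives
$$0\le\mathbb EJ_{k,i}\le8\ell^{-2},\qquad\mathbb EJ_{k,i}^2\le64/\ell.\tag{8}$$
Let $b_k$ and $\sigma_k^2$ be the mean and variance of $\sum_iJ_{k,i}$.

The *spliced input* uses the letter $x_{K_i,i}$ in position $i$, where $K_i\sim w$ are i.i.d. Its output $Y$ has law $Q=\bigotimes_iQ_i$. Let $J_i=\psi(\rho_{K_i,i}(Y_i))$, and let $b$ and $\sigma^2$ be the mean and variance of $\sum_iJ_i$. Then $b=\sum_kw_kb_k$ and $\sigma^2\ge\sum_kw_k\sigma_k^2$, and $J_i$ also satisfies (8).

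*Step 2: the coding and simulation constraints.* Suppose $k\in G$ and $Q(D_k)\le\ell^3/m$. Given codeword $k$, the probability that $Y\in D_k$ and $\sum_i\ln\rho_{k,i}(Y_i)<\ell-4\ln\ell$ is at most $m\ell^{-4}Q(D_k)\le1/\ell$. By the definition of $R_k$, the truncation in $\psi$ has an effect with probability at most $s/4$. Hence
$$\mathbb P\Big(\sum_iJ_{k,i}\ge\ell-4\ln\ell\Big)\ge s/2.$$
Chebyshev's inequality gives $b_k\ge\ell-4\ln\ell-\zeta\sigma_k$, where $\zeta=\sqrt{2/s}$. The other indices $k$ have total weight at most $2\ell^{-2}$, and satisfy $b_k\ge0$. Therefore
$$\ell-b\le\sum_kw_k(\ell-b_k)_+\le5\ln\ell+\zeta\sigma.\tag{9}$$

For every fixed $y$, the product $\prod_i\rho_{K_i,i}(y_i)$ has mean $1$, so it exceeds $m\ell$ with probability at most $1/(m\ell)$. By (2),
$$\mathbb P\Big(\sum_iJ_i>\ell+\ln\ell\Big)\le\delta_0(s)+o(1).\tag{10}$$
We will choose $\delta_0(s)\le1/8$, so Chebyshev's inequality gives $b\le\ell+\ln\ell+2\sigma$.

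*Step 3: the variance is small.* Set
$$\lambda=4(\zeta+2),\qquad c_0=\sqrt{200/s},\qquad\delta_0(s)=\tfrac18\exp(-2\lambda^2e^{2\lambda c_0}).$$
Suppose that $\sigma^2>sR^2/50$ along a subsequence. Then $\sigma/\ln\ell\to\infty$ and $b=O(\sigma^4)$. Let $Z_i=(J_i-\mathbb EJ_i)/\sigma$ and $Z=\sum_iZ_i$. We have $Z_i\le c_0$, $\sum_i\mathbb EZ_i^2=1$ and $\max_i\mathbb EZ_i^2\to0$.

Let $t=\sigma/(2\lambda)$. If $Z_i<-1/\lambda$, then $J_i<-t$ and $|Z_i|\le2|J_i|/\sigma$. For $\rho<e^{-t}$, we have $\chi(\rho)\le t^2e^{-t}\le2t^2e^{-t}\varphi(\rho)$. Thus
$$\sum_i\mathbb E\big[Z_i^2\mathbf 1\{Z_i<-1/\lambda\}\big]\le8t^2e^{-t}b/\sigma^2\to0.$$
Using $\frac13u^2\mathbf 1\{u\ge-1\}\le e^u-1-u\le\frac12u^2e^{u_+}$ in each factor, we eventually have
$$\mathbb Ee^{\lambda Z}\ge e^{\lambda^2/4}\ge2e^{\lambda(\zeta+1)},\qquad\mathbb Ee^{2\lambda Z}\le\exp(2\lambda^2e^{2\lambda c_0}).$$
The Paley–Zygmund inequality applied to $e^{\lambda Z}$ gives $\mathbb P(Z>\zeta+1)\ge2\delta_0(s)$. By (9), this event implies $\sum_iJ_i>\ell-5\ln\ell+\sigma>\ell+\ln\ell$, contradicting (10).

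Hence $\sigma^2\le sR^2/50$ eventually, and $b=O(\ell)$. By (8),
$$v:=\sum_i\mathbb EJ_i^2\le\sigma^2+8\ell^{-2}b\le sR^2/50+o(1).$$
If $R>\ell^{1/4}$, the minimality of $R_k$ gives $\sum_i\mathbb P(J_{k,i}>R/3)>s/4$ for every $k\in G$. Then $v\ge(1-\ell^{-2})sR^2/36$, which is impossible.

So $R=\ell^{1/4}$, and therefore $|G|=m-o(m)$. In particular, any set of codewords of weight $o(1)$ has $o(m)$ members. Using (9) and the upper bound on $b$, we obtain
$$v=O(\sqrt\ell),\qquad\sum_kw_k|b_k-\ell|=b-\ell+2\sum_kw_k(\ell-b_k)_+=O(\ell^{1/4}).\tag{11}$$

*Step 4: choosing $B$.* Define
$$E_{k,i}=\{\rho_{k,i}<\tfrac12\},\qquad q_{k,i}=Q_i(E_{k,i}),\qquad d_{k,i}=\int\big(\sqrt{\rho_{k,i}}-\mathbf 1_{E_{k,i}^c}\big)^2\mathrm dQ_i.$$
Since $q_{k,i}/2\le Q_i(E_{k,i})-P_{k,i}(E_{k,i})$, we have $q_{k,i}\le2\ell^{-3}$. By (7) and (11),
$$\sum_kw_k\Big(\Big|\sum_iq_{k,i}-\ell\Big|+\sum_id_{k,i}\Big)=O(\sqrt\ell).$$
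In particular, $n/\ell\to\infty$. Put each $i$ in $B$ independently with probability $\tau/\ell$. Let $\tau_k=\sum_{i\in B}q_{k,i}$ and $d_k=\sum_{i\in B}d_{k,i}$. Since $\operatorname{Var}\tau_k\le2\ell^{-3}\mathbb E\tau_k$, we can fix $B$ of the required size with
$$\sum_kw_k\big(|\tau_k-\tau|+d_k\big)=o(1).\tag{12}$$
Write $Q_B=\bigotimes_{i\in B}Q_i$ and $p=e^{-\tau}$.

*Step 5: the codewords are cold.* By (12), after discarding $o(m)$ codewords we have $|\tau_k-\tau|+d_k=o(1)$ uniformly in $k$. Let $S_k=\prod_{i\in B}E_{k,i}^c$, so that $Q_B(S_k)=p+o(1)$.

Normalizing a vector at most doubles its distance from a unit vector. So the square-root densities of $P_{k,i}$ and $Q_i(\cdot|E_{k,i}^c)$ are within squared $L^2$ distance $4d_{k,i}$. This squared Hellinger distance is subadditive over products, which gives
$$d_{\mathrm{TV}}\Big(\bigotimes_{i\in B}P_{k,i},\,Q_B(\cdot|S_k)\Big)\le2\sqrt{d_k}=o(1).$$
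This proves the first condition for coldness.

For each fixed $r$, Lemma 11 gives the second condition with error $o(1)$, uniformly over $|A|\le r$. For $|A|>r$, it holds trivially with error $(1-p)^r$. Letting $r\to\infty$ slowly proves it for all $A$.

*Step 6: the sieve.* Let $h_i(y)=\sum_kw_k\mathbf 1\{y\in E_{k,i}\}$. Since $\sum_kw_k\rho_{k,i}=1$, the triangle inequality in $L^2(w)$ gives
$$\sum_kw_k\big(\sqrt{\rho_{k,i}}-\mathbf 1_{E_{k,i}^c}\big)^2\ge\big(1-\sqrt{1-h_i}\big)^2\ge h_i^2/4.$$
By (12), under $Q_B$ we have $\mathbb E\sum_{i\in B}h_i(Y_i)^2=o(1)$. Also, $\sum_{i\in B}h_i(Y_i)$ has mean $\tau+o(1)$ and variance $o(1)$. Hence there is a set $\mathcal T$ with $Q_B(\mathcal T)\to1$ on which, uniformly,
$$\sum_{i\in B}h_i(y_i)=\tau+o(1),\qquad\sum_{i\in B}h_i(y_i)^2=o(1).$$
Take $X=(K_i)_{i\in B}$. Write $X\sim y$ if $y\in\mathcal T$ and $y_i\notin E_{K_i,i}$ for all $i\in B$. Since $P_{k,i}(E_{k,i})\le d_{k,i}$, (12) gives $\mathbb P(X\sim Y)\to1$.

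Outputs outside $\mathcal T$ are related to no value of $X$. For $y^1,\ldots,y^r\in\mathcal T$, apply Lemma 11 with $\omega_i=K_i$ to the events $\{y_i^j\in E_{K_i,i}\}$, which have probabilities $h_i(y_i^j)$. This gives the sieve inequality for bounded $r$, and large $r$ is handled as in Step 5. ∎

## V. Uniqueness of the Perfect OCPC

The attenuation in Theorem 3 depends on the amount of information. We now require a single channel $(W^T)_{T>0}$ to carry every amount, by varying only its duration.

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Let $\mathsf M^*_T$ be the largest $\mathsf M$ with $\epsilon^*(W^T,\mathsf M)\le\epsilon$, and let $\mathsf N^*_T$ be the smallest $\mathsf N$ with $\epsilon^*_{\mathrm{sim}}(W^T,\mathsf N)\le\delta$. The *loss at long durations* is
$$\Delta(\epsilon,\delta):=\liminf_{T\to\infty}\ln(\mathsf N^*_T/\mathsf M^*_T).$$
The logarithm is taken to be $\infty$ if no such $\mathsf N$ exists. Otherwise $\mathsf M^*_T$ is finite by (2).

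**Theorem 12.** *For every nontrivial continuous-time memoryless channel, exactly one of the following holds.*

*(a) There is $C\in(0,\infty)$ such that, for all $T,\mathsf M,\mathsf N$,*
$$\epsilon^*(W^T,\mathsf M)=\epsilon_{\mathrm P}(CT,\mathsf M),\qquad\epsilon^*_{\mathrm{sim}}(W^T,\mathsf N)=(1-e^{-CT})^{\mathsf N}.$$
*In this case, $\Delta(\epsilon,\delta)$ equals (1).*

*(b) There is $\gamma>0$ such that, for every $\epsilon\in(0,1)$, we have $\Delta(\epsilon,\delta)\ge\gamma\ln(1/\delta)$ for all sufficiently small $\delta$.*

**Corollary 13.** *The optimal error in simulating the perfect OCPC of duration $T$ with $\mathsf N$ messages is exactly $(1-e^{-T})^{\mathsf N}$.*

We now prove Theorem 12 and Corollary 13.

*Proof.* The formulas in (a) give $\mathsf M_T^*\sim u_\epsilon e^{CT}$ and $\mathsf N_T^*\sim e^{CT}\ln(1/\delta)$. This yields (1), so the two cases are exclusive.

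Call $c\ge0$ *admissible* if, for all $T,\mathsf M,\mathsf N$,
$$\epsilon^*(W^T,\mathsf M)\le\epsilon_{\mathrm P}(cT,\mathsf M),\qquad\epsilon^*_{\mathrm{sim}}(W^T,\mathsf N)\ge(1-e^{-cT})^{\mathsf N}.\tag{13}$$
The admissible set is closed and contains $0$. It is bounded because $\epsilon^*_{\mathrm{sim}}(W^T,1)\le\operatorname{diam}W^T<1$ for small $T$. Let $C$ be its maximum.

*Case 1: $\mathsf M(1-\epsilon^*(W^t,\mathsf M))\le e^{Ct}$ for all $t$ and $\mathsf M$.* Nontriviality gives $C>0$. The least measure dominating all $W^t(\cdot|x)$ is $F\mapsto\sup\sum_kW^t(F_k|x_k)$, where the supremum is over finite partitions $(F_k)$ of $F$ and inputs $(x_k)$. Its total mass, familiar from exact simulation [18], is at most $e^{Ct}$. Normalize it to a distribution $Q^t$. Then
$$f_x:=e^{-Ct}\,\mathrm dW^t(\cdot|x)/\mathrm dQ^t$$
takes values in $[0,1]$ and has mean $e^{-Ct}$.

Rejection sampling from $Q^t$ with acceptance probability $f_x$, as in [1], [9], gives $\epsilon^*_{\mathrm{sim}}(W^t,\mathsf N)\le(1-e^{-Ct})^{\mathsf N}$.

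For coding, split $W^T$ into $n$ factors of duration $t=T/n$, and consider any code. Let $\omega_i=(Y_i,\Theta_i)\sim Q^t\otimes\mathrm{Unif}[0,1]$ be independent. The event $E_{k,i}=\{\Theta_i>f_{x_{k,i}}(Y_i)\}$ has probability $1-e^{-Ct}$, and
$$\sum_kW^T(D_k|x_k)=e^{CT}\sum_k\mathbb P\Big(\{Y\in D_k\}\cap\bigcap_iE_{k,i}^c\Big)\le e^{CT}\,\mathbb P\Big(\bigcup_k\bigcap_iE_{k,i}^c\Big).$$
Lemma 11 with $n\to\infty$ gives $\epsilon^*(W^T,\mathsf M)\ge\epsilon_{\mathrm P}(CT,\mathsf M)$. Together with (13), this proves (a).

*Case 2: some $W^{t_0}$ has a code with $\mathsf M_0$ codewords and success probability $e^{Ct_0+2\beta}/\mathsf M_0$, where $\beta>0$.* Fix $\epsilon$ and let $s=(1-\epsilon)/3$. Take $\delta\le\delta_0(s)$ small enough that $r:=\lfloor\ln(1/\delta)/\ln\mathsf M_0\rfloor\ge1$. We may assume $\Delta(\epsilon,\delta)<\infty$.

Let $T\to\infty$ along a sequence attaining the lower limit, and write $\mathsf M=\mathsf M_T^*$ and $\mathsf N=\mathsf N_T^*$. Nontriviality gives $\mathsf M\to\infty$. In a code with error probability at most $\epsilon+s$, there are $m\ge s\mathsf M$ codewords with success probability at least $s$. Pass to a subsequence with $T/\ln m\to\kappa\in[0,\infty]$. Apply Lemma 8 to these codewords, with $W^T$ split into equal factors. For each $\tau>0$, the resulting $U$ is a channel $W^t$ with $t\to\tau\kappa$.

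We claim that every $c>0$ with $c\kappa<1$ is admissible. Fix $t_1>0$ and take $\tau=ct_1$, so that $U$ is eventually a factor of $W^{t_1}$. For fixed $\mathsf N'$, the sieve and (2) give
$$\epsilon^*_{\mathrm{sim}}(U,\mathsf N')\ge(1-e^{-\tau})^{\mathsf N'}-o(1).$$
For fixed $\mathsf M'$, use i.i.d. copies of the sieve variable as codewords, and decode to the first one related to the output. Message $k$ is decoded correctly with probability at least $(1-e^{-\tau})^{k-1}-o(1)$, so $\epsilon^*(U,\mathsf M')\le\epsilon_{\mathrm P}(\tau,\mathsf M')+o(1)$. Both bounds pass to $W^{t_1}$, proving the claim. It follows that $c\kappa>1$ for every $c>C$.

Now take $\tau=r(Ct_0+\beta)$, so that $U$ eventually has duration greater than $rt_0$. By $r$ independent uses of the given code, $U$ has a code with $\mathsf M_0^r$ codewords and success probability $e^{\tau+\beta r}\mathsf M_0^{-r}$.

Write $W^T=U\otimes V$ and $L=\lceil e^\tau\ln(4/s)\rceil$. For the $m'=m-o(m)$ cold codewords, (4) gives $s\le\Pi_L+s/4+o(1)$, so eventually $\Pi_L\ge s/2$. Send independent uniform messages over $U$ and $V$, using the new code on $U$. Apply (2) to the event that the first message is decoded correctly and the second is in the list:
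$$\frac s2\,e^{\tau+\beta r}\mathsf M_0^{-r}\le\delta+\mathsf N\,\mathsf M_0^{-r}\frac L{m'}.$$
We have $\delta\mathsf M_0^r\le1$, $L\le2e^\tau\ln(4/s)$ and $m'\ge(s-o(1))\mathsf M$. Therefore
$$e^{\Delta(\epsilon,\delta)}\ge\frac{s\,(se^{\beta r}/2-1)}{2\ln(4/s)}.$$
This proves (b) with $\gamma=\beta/(2\ln\mathsf M_0)$.

For the corollary, the results of [1] show that the loss of the perfect OCPC is at most (1). It therefore falls under (a), and its coding formula forces $C=1$. ∎

## References

[1] C. T. Li, "One-cold Poisson channel: A simple continuous-time channel with zero dispersion," arXiv:2601.09894, 2026.

[2] C. T. Li, "Infinite divisibility of information," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

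[5] M. X. Cao, N. Ramakrishnan, M. Berta, and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] V. Lungu, A. B. Wagner, and I. Kontoyiannis, "Fine asymptotics for approximate simulation of symmetric channels," arXiv:2610.15877, 2026.

[7] A. Oufkir and M. Berta, "Channel dichotomies," arXiv:2610.41858, 2026.

[8] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] A. Oufkir, O. Fawzi, and M. Berta, "Optimality of meta-converse for channel simulation," arXiv:2410.08140, 2024.

[10] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[11] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

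[12] J. Jiao, K. Venkat, and T. Weissman, "Relations between information and estimation in discrete-time Lévy channels," arXiv:1404.6812, 2014.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] A. Janssen, H. Milbrodt, and H. Strasser, *Infinitely Divisible Statistical Experiments*. Springer, 1985.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[16] N. Tsilevich, A. Vershik, and M. Yor, "An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process," *J. Funct. Anal.*, vol. 185, 2001.

[17] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

[18] T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
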